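# Sharp selection bounds and approximate subadditivity for the numerical rank of kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The numerical rank of a kernel matrix is often read as the number of numerically independent points in a dataset. The cover-based bounds of Bermanis, Wolf and Averbuch rest on this reading. Their proof assumes that a dataset of numerical rank $r$ contains $r$ points whose kernel matrix has full numerical rank at the same precision $\delta$. This assumption is false, and we determine how much of it can be recovered.

If the selected points may be weighted, then a fraction of $r$ that depends only on $\delta$ can always be retained. We find the optimal fraction over all positive semidefinite kernels, and show that it tends to $5/32$ as $\delta\to0$. For Gaussian kernels on datasets whose diameter is bounded relative to the bandwidth, the optimal fraction tends to $1/4$ as $r\to\infty$. Without weights, and for $\delta\le1/20$, the number of points that can be guaranteed has order $r/\log\min\{r,1/\delta\}$. The matching Gaussian examples lie in spaces of growing dimension.

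It follows that the worst-case numerical rank of a set is subadditive over arbitrary finite covers up to a factor $32/5+O(\delta)$. This factor cannot be reduced below $2-\delta$ for Gaussian kernels. The main tool is a two-sided restricted invertibility theorem with weights that depends on the whole spectrum.

*Keywords:* Numerical rank, Gaussian kernel, Subadditivity, Restricted invertibility, Column selection

## 1. Introduction

Kernel methods analyze a dataset through a matrix of affinities between its points. In methods such as Diffusion Maps [5], the significant eigenvectors of this matrix supply coordinates for the data. In sampling and extension schemes such as [2], a subset of representatives takes the place of the full dataset, and the kernel matrix of this subset has to be well conditioned. In both settings, the size of the representation is usually estimated by the numerical rank, which counts the eigenvalues that are at least $\delta$ times the largest one.

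Bermanis, Wolf and Averbuch [3] proposed to bound the numerical rank of a Gaussian kernel by covering the data with boxes and adding the contributions of the boxes. Their argument selects $r$ points of full numerical rank from a dataset of numerical rank $r$, and then counts the selected points in each box. For the algebraic rank this is the choice of a basis. For the numerical rank such a choice need not exist, and the subadditivity lemma of [3] fails as stated. The reach of the method therefore depends on how many points can really be selected without losing precision. Since many eigenvalues may lie near the threshold, even a constant loss in precision can change the numerical rank by an unbounded factor.

Selection problems of this kind belong to the theory of restricted invertibility, which was initiated by Bourgain and Tzafriri [4]. The results in [13,10,11,16] bound the smallest eigenvalue of the selected matrix, but not its largest one. Vershynin [14] and Youssef [17] control both, for subsets no larger than the trace divided by the largest eigenvalue. For a Gaussian kernel on a dataset of bounded diameter this ratio is bounded, however large the numerical rank is. Rank-revealing factorizations [6] keep all $r$ points, but their guarantees lose a factor in precision that grows with the size of the matrix.

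In this paper, we find the optimal guarantees for this selection problem. When the selected points may be weighted, the optimal fraction of $r$ over all kernels is given by an explicit formula, and it tends to $5/32$ as $\delta\to0$. For Gaussian kernels on datasets of bounded diameter, in unrestricted dimension, it tends to $1/4$ as $r\to\infty$. When weights are not allowed and $\delta$ is small, a logarithmic loss is necessary and sufficient. We then prove a cover-based bound for the worst-case numerical rank, with a constant that does not depend on the kernel, the dimension or the cover. Examples show that this constant cannot be removed. We do not determine its exact value.

Section 2 fixes the notation and reviews the argument of [3]. The selection bounds and the cover-based bound are established in Section 3. Section 4 presents explicit examples and discusses the remaining gaps.

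## 2. Problem setup

A *kernel* on a set $\Omega$ is a real symmetric positive semidefinite function $k$ with $k(x,x)=1$. The main example is the Gaussian kernel $g_\varepsilon(x,y)=e^{-\|x-y\|^2/\varepsilon}$ on $\mathbb R^m$. A *weighted dataset* is a finite nonempty set $X\subseteq\Omega$ with weights $w_x>0$. Its kernel matrix is
$$K^{X,w}=\big(\sqrt{w_xw_y}\,k(x,y)\big)_{x,y\in X}.$$
When all the weights are $1$ we write $K^X$, or $G^X_\varepsilon$ in the Gaussian case.

There are unit vectors $\Phi_x$, $x\in X$, with $k(x,y)=\langle\Phi_x,\Phi_y\rangle$. The nonzero eigenvalues of $K^{X,w}$ are those of
$$\Sigma=\sum_{x\in X}w_x\Phi_x\Phi_x^T. \tag{2.1}$$
Thus an integer weight amounts to sampling a point repeatedly. Eigenvalues are listed in decreasing order, $A\preceq B$ means that $B-A$ is positive semidefinite, and the precisions $\delta,\eta$ lie in $(0,1)$.

**Definition 2.1.** The *numerical rank* and the *soft rank* of a nonzero positive semidefinite matrix $A$ are
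$$\rho_\delta(A)=\#\{i:\lambda_i(A)\ge\delta\lambda_1(A)\},\qquad \tau_\delta(A)=\sum_i\min\Big\{1,\frac{\lambda_i(A)}{\delta\lambda_1(A)}\Big\}.$$

Clearly $\rho_\delta\le\tau_\delta$. Definition 2.2 introduces the three quantities that we compare.

**Definition 2.2.** A weighted dataset $(Z,w)$ is *$\delta$-independent* if $\rho_\delta(K^{Z,w})=|Z|$, that is, if its kernel matrix has condition number at most $1/\delta$. For $M\subseteq\Omega$:

- $R_\delta(M)$, the *worst-case numerical rank* of $M$, is the supremum of $\rho_\delta(K^{X,w})$ over the weighted datasets in $M$;
- $S_\delta(M)$ is the supremum of the sizes of the $\delta$-independent weighted datasets in $M$;
- $U_\delta(M)$ is the same supremum with all the weights equal to $1$.

All three are zero for the empty set, and $U_\delta\le S_\delta\le R_\delta$.

### 2.1. The selection step in cover-based bounds

By Cauchy's interlacing theorem, every nonempty subset of a $\delta$-independent dataset is $\delta$-independent. This observation is Lemma 3.6 in [3]. It gives
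$$S_\delta(M_1\cup\dots\cup M_q)\le\sum_{j=1}^qS_\delta(M_j)\le\sum_{j=1}^qR_\delta(M_j). \tag{2.2}$$

Lemma 3.7 in [3] asserts that $\rho_\delta(G^{X\cup Y}_\varepsilon)\le\rho_\delta(G^X_\varepsilon)+\rho_\delta(G^Y_\varepsilon)$. Its proof assumes that the numerical rank is monotone under inclusion, and that $U_\delta(X)\ge\rho_\delta(G_\varepsilon^X)$. Both assumptions, and the assertion itself, are refuted in Section 4. Monotonicity is restored by passing to $R_\delta$, which is in any case the quantity needed for a bound that holds for every sample of a manifold. The selection step is the essential difficulty.

We do not use the single-box estimate $\prod_j(\lfloor\kappa q_j\rfloor+1)$ quoted in [3, Eq. (2.1)], where $q_j$ are the side lengths and $\kappa=\frac2\pi\sqrt{\varepsilon^{-1}\ln(1/\delta)}$. It does not hold for all boxes. Two points at distance $1/(2\kappa)$ have eigenvalue ratio $\tanh\big(\pi^2/(32\ln(1/\delta))\big)$, which exceeds $\delta$ for small $\delta$. Our cover-based bound can be combined with any valid local estimate.

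## 3. Selection bounds and cover-based bounds

Definition 3.1 introduces the fraction of the numerical rank at precision $\delta$ that can be retained at precision $\eta$.

**Definition 3.1.** For $\alpha>1$, $\beta>0$ and $0\le\lambda\le1$, let
$$\phi_{\alpha,\beta}(\lambda)=\frac{\beta\lambda}{\beta+\lambda}-\eta\,\frac{\alpha\lambda}{\alpha-\lambda}.$$
The *selection constant* is
$$\theta(\delta,\eta)=\sup_{\alpha>1,\ \beta>0}\frac{\min\{\phi_{\alpha,\beta}(\delta),\phi_{\alpha,\beta}(1)\}}{\beta+\eta\alpha},$$
and we write $\theta(\delta)=\theta(\delta,\delta)$.

Taking $\alpha,\beta$ large shows that $\theta>0$, and $\phi_{\alpha,\beta}<\beta$ shows that $\theta\le1$.

**Theorem 3.1.** *For every kernel and every weighted dataset $(X,w)$,*
$$S_\eta(X)\ \ge\ \theta(\delta,\eta)\,\tau_\delta(K^{X,w})\ \ge\ \theta(\delta,\eta)\,\rho_\delta(K^{X,w}).$$
*The constant is optimal over all kernels. For every $c>\theta(\delta,\eta)$, there are kernels and datasets with arbitrarily large $r=\rho_\delta(K^X)$ and $S_\eta(X)<cr$.*

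Proposition 3.2 evaluates the selection constant in the cases that we need.

**Proposition 3.2.** *The selection constant satisfies:*

1. $\max\big\{\frac5{32}(1-12\delta),\ \frac1{16}(1-\delta)^2\big\}\le\theta(\delta)\le\frac5{32}$.
2. $\theta(\delta,4\delta)\ge\frac1{40}$ *for* $\delta\le\frac1{20}$.
3. $\theta(\delta,\delta/L)\ge1-5/\sqrt L$ *for* $L\ge1$.

**Proof.** We omit the subscripts of $\phi$.

1. For $\alpha=9/5$ and $\beta=3\delta$, the denominator is $24\delta/5$, and
$$\frac{\phi(\delta)}\delta=\frac34-\frac{9\delta}{9-5\delta},\qquad\frac{\phi(1)}\delta=\frac3{1+3\delta}-\frac94.$$
Both values are at least $\frac34-9\delta$, which gives the first lower bound.

   For the second, let $a=(1-\delta)/4$, $\alpha=1/a$ and $\beta=\delta/a$. The denominator is $2\delta/a$. The values $\phi(\delta)/\delta=\frac1{1+a}-\frac\delta{1-a\delta}$ and $\phi(1)/\delta=\frac1{\delta+a}-\frac1{1-a}$ are both at least $1-\delta-2a=(1-\delta)/2$.

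   For the upper bound, write $\beta=\delta x$. The inequalities $(x-3)^2\ge0$ and $(5\alpha-9)^2\ge0$ give
$$\frac{\phi(\delta)}\delta\le\frac x{1+x}\le\frac{x+9}{16},\qquad\frac{\phi(1)}\delta\le x-\frac\alpha{\alpha-1}\le x+\frac{25\alpha-81}{16}.$$
Hence $\frac9{10}\phi(\delta)+\frac1{10}\phi(1)\le\frac5{32}(\beta+\delta\alpha)$.

2. For $\alpha=2$ and $\beta=16\delta$, the denominator is $24\delta$. The values $\phi(\delta)/\delta=\frac{16}{17}-\frac{8\delta}{2-\delta}$ and $\phi(1)/\delta=\frac{16}{1+16\delta}-8$ both exceed $3/5$.

3. Let $x=L^{-1/2}$, $\alpha=2$ and $\beta=\delta x$. On $[\delta,1]$ we have $\phi\ge\delta x(1-x)-2\delta x^2$. Thus $\theta\ge(1-3x)/(1+2x)\ge1-5x$. □

The kernels that we use to prove optimality in Theorem 3.1 are not Gaussian. Theorem 3.3 gives the optimal asymptotic constant for Gaussian kernels when the diameter of the data is bounded relative to the bandwidth.

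**Theorem 3.3.** *Let $X\subset\mathbb R^m$ be a dataset of diameter at most $D\sqrt\varepsilon$, and suppose that $r=\rho_\delta(G_\varepsilon^X)>e^{D^2}$. Then*
$$S_\delta(X)\ge\tfrac14\big(\sqrt r-e^{D^2/2}\big)^2.$$
*For every $D>0$ and $c>1/4$, there are dimensions $m$, precisions $\delta$ and such datasets with arbitrarily large $r$ and $S_\delta(X)<cr$.*

Theorem 3.4 treats the selection step in its original form, without weights.

**Theorem 3.4.** *For a kernel and a dataset $X$, let $r=\rho_\delta(K^X)\ge2$ and $\nu=\min\{r,1/\delta\}$.*

1. *If $\delta\le1/20$, then $U_\delta(X)\ge r/(40\lceil\log_2\nu\rceil)$. There are Gaussian examples with arbitrarily large $\nu$ and $U_\delta(X)\le8r/\log_2\nu$.*
2. *Fix an integer $J\ge2$ and a number $\gamma$ with $\frac1J<\gamma<\frac1{J-1}$, and let $\eta=\delta\nu^{-\gamma}$. Then $U_\eta(X)\ge(\frac1J-o(1))r$ as $\nu\to\infty$, uniformly over kernels and datasets. There are Gaussian examples with $\nu\to\infty$ and $U_\eta(X)\le(\frac1J+o(1))r$.*

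*In both families of examples, the dimension grows and $\delta\to0$.*

In particular, retaining $51\%$ of the numerical rank without weights can cost a factor $\nu^{1-o(1)}$ in precision. With weights, retaining $99\%$ costs only an absolute constant, by Proposition 3.2. Since the counting argument (2.2) allows weights, the logarithm does not enter the cover-based bound.

**Theorem 3.5.** *For every kernel and every cover $M\subseteq Q_1\cup\dots\cup Q_q$,*
$$R_\delta(M)\le\frac{S_\delta(M)}{\theta(\delta)}\le\frac1{\theta(\delta)}\sum_{j=1}^qR_\delta(M\cap Q_j). \tag{3.1}$$
*More generally, for $\eta\le\delta$,*
$$R_\delta(M)\le\Big(1+\Big(\frac1{\theta(\eta)}-1\Big)\frac\eta\delta\Big)\sum_{j=1}^qR_\eta(M\cap Q_j). \tag{3.2}$$

The factor in (3.1) tends to $32/5$ as $\delta\to0$, and it is less than $7$ for $\delta\le1/200$.

In Section 3.1, we prove the lower bounds in Theorems 3.1 and 3.3. Their optimality is shown in Section 3.2. Section 3.3 proves the lower bounds in Theorem 3.4, whose examples appear in Section 4.2. Theorem 3.5 is proved in Section 3.4.

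### 3.1. Two-sided selection

All the lower bounds come from the following result.

**Theorem 3.6.** *Let $A$ be a real positive semidefinite matrix with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For $t>0$, $\alpha>\lambda_1$ and $\beta>0$, let*
$$\ell=\beta\Big(\sum_{i=1}^N\frac{\lambda_i}{\beta+\lambda_i}-t\Big),\qquad u=\alpha\Big(\sum_{i=1}^N\frac{\lambda_i}{\alpha-\lambda_i}+t\Big).$$
*If $\ell>0$, then there are a principal submatrix $A_Z$ of order $\lceil t\rceil$ and a positive diagonal matrix $W$ such that all the eigenvalues of $W^{1/2}A_ZW^{1/2}$ lie in $[\ell,u]$.*

The proof uses the barrier method of Batson, Spielman and Srivastava [1]. Pushing one eigenvalue across a lower barrier at each step comes from [13], and running that process together with an upper barrier comes from [17]. The expression for $\ell$ appears in the one-sided, unweighted argument of [10, proof of Theorem 4.4]. Here we place the spectrum of $A$ in the initial state of two separate processes, and optimize both barriers before each step. The averaging step then has no loss.

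**Proof.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. By the spectral theorem, $A_{ij}=v_i^T\Lambda v_j$ for vectors $v_i\in\mathbb R^N$ with $\sum_iv_iv_i^T=I$. Starting from $P=0$, we add to $P$ one term $wv_iv_i^T$, $w>0$, at each step. After $j$ steps, let
$$B=P-\ell\Lambda^{-1},\qquad C=u\Lambda^{-1}-P,\qquad\sigma=t-j,$$
$$f(y)=\operatorname{tr}(yI-B)^{-1}-\frac\sigma y,\qquad h(z)=\operatorname{tr}(C-zI)^{-1}+\frac\sigma z.$$
We maintain two conditions.

- **(L)** There is $y>0$, which is not an eigenvalue of $B$, such that exactly $j$ eigenvalues of $B$ exceed $y$ and $f(y)\ge1$.
- **(U)** There is $z$ with $0<z<\lambda_{\min}(C)$ and $h(z)\le1$.

For $j=0$, they hold with $y=\ell/\beta$ and $z=u/\alpha$, where $f(y)=h(z)=1$. Suppose that they hold after $j<t$ steps, so that $\sigma>0$.

*Optimizing the barriers.* The form $B$ is negative definite on $\ker P$, which has dimension at least $N-j$. Hence the $N-j$ eigenvalues of $B$ below $y$ are negative. Let $b$ be the least positive eigenvalue of $B$, with $b=\infty$ if $j=0$. The function $f$ is smooth on $(0,b)$ and tends to $-\infty$ at $0$. At $b$ it tends to $-\infty$ if $j>0$, and to $0$ if $j=0$. By (L), it has an interior maximum, of value at least $1$, and we move $y$ there.

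Similarly, $h$ tends to $+\infty$ at both ends of $(0,\lambda_{\min}(C))$, and we move $z$ to its minimum. Let $F=(yI-B)^{-1}$ and $E=(C-zI)^{-1}$. The equations $f'(y)=h'(z)=0$ read
$$\operatorname{tr}F^2=\sigma/y^2,\qquad\operatorname{tr}E^2=\sigma/z^2.$$

*Choosing a vector.* These identities give
$$\sum_iv_i^T(F-yF^2)v_i=f(y)\ge1\ge h(z)=\sum_iv_i^T(E+zE^2)v_i.$$
Thus some nonzero $v=v_i$ satisfies $v^T(F-yF^2)v\ge v^T(E+zE^2)v$. The right-hand side is positive, and we call it $1/w$. Then
$$v^TFv-\frac1w\ge y\,v^TF^2v>0,\qquad\frac1w-v^TEv=z\,v^TE^2v>0. \tag{3.3}$$
We add $wvv^T$ to $P$.

*Verifying (L).* The determinant of $yI-B$ is multiplied by $1-wv^TFv<0$. By interlacing, exactly one more eigenvalue now exceeds $y$. The Sherman–Morrison formula and (3.3) give
$$\operatorname{tr}(yI-B-wvv^T)^{-1}=\operatorname{tr}F-\frac{v^TF^2v}{v^TFv-1/w}\ge\operatorname{tr}F-\frac1y.$$
Since $\sigma$ decreases by $1$, the value $f(y)$ does not decrease.

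*Verifying (U).* Since $wv^TEv<1$, the matrix $C-zI-wvv^T$ is positive definite. Moreover,
$$\operatorname{tr}(C-zI-wvv^T)^{-1}=\operatorname{tr}E+\frac{v^TE^2v}{1/w-v^TEv}=\operatorname{tr}E+\frac1z,$$
so $h(z)$ is unchanged.

After $s=\lceil t\rceil$ steps, (U) gives $\Lambda^{1/2}P\Lambda^{1/2}\preceq uI$. By (L) and Sylvester's law of inertia, this matrix has $s$ eigenvalues larger than $\ell$. In particular, $P$ has rank $s$, so the chosen indices are distinct. Let $Z$ be their set, and let $W$ contain their weights. The eigenvalues of $W^{1/2}A_ZW^{1/2}$ are the nonzero eigenvalues of $\Lambda^{1/2}P\Lambda^{1/2}$. □

**Proof of the lower bound in Theorem 3.1.** Scale $A=K^{X,w}$ so that $\lambda_1=1$. Fix $\alpha,\beta$ for which $\phi_*=\min\{\phi(\delta),\phi(1)\}$ is positive. The function $\phi$ is concave on $[0,1]$ and vanishes at $0$. Hence $\phi(\lambda)\ge\phi_*\min\{1,\lambda/\delta\}$. For $t=\phi_*\tau_\delta(A)/(\beta+\eta\alpha)$, we get
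$$\ell-\eta u=\sum_i\phi(\lambda_i)-t(\beta+\eta\alpha)\ge0.$$
In particular $\ell>0$, and Theorem 3.6 provides an $\eta$-independent weighted subset of size $\lceil t\rceil$. It remains to take the supremum over $\alpha$ and $\beta$. □

**Proof of the lower bound in Theorem 3.3.** All the entries of $G_\varepsilon^X$ are at least $e^{-D^2}$, so its largest eigenvalue is at least $|X|e^{-D^2}$. After scaling this eigenvalue to $1$, the trace $a$ satisfies $a\le e^{D^2}<r$. Choose
$$\sqrt t=\tfrac12(\sqrt r-\sqrt a),\qquad\alpha=1+\sqrt{a/t},\qquad\beta=\delta\big(\sqrt{r/t}-1\big).$$
Then
$$u\le\alpha\Big(\frac a{\alpha-1}+t\Big)=(\sqrt a+\sqrt t)^2,\qquad\ell\ge\beta\Big(\frac{r\delta}{\beta+\delta}-t\Big)=\delta(\sqrt r-\sqrt t)^2.$$
Since $\sqrt r-\sqrt t=\sqrt a+\sqrt t$, we have $\ell\ge\delta u$, and Theorem 3.6 gives $S_\delta(X)\ge t$. □

### 3.2. Optimality of the selection constants

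We use random vectors. For the one-sided isotropic problem, this approach is due to Srivastava, as reported in [10, Section 1]. The concentration argument is in the spirit of [7]. The additional task here is to exclude all choices of weights, which we do by controlling the diagonals of spectral cutoffs of every submatrix.

Let $0<t<1$, and let $H$ be a probability measure on finitely many points of $(0,1]$, with an atom at $1$. Define
$$\ell_H=\sup_{\beta>0}\beta\Big(\int\frac{\lambda\,dH(\lambda)}{\beta+\lambda}-t\Big),\qquad u_H=\inf_{\alpha>1}\alpha\Big(\int\frac{\lambda\,dH(\lambda)}{\alpha-\lambda}+t\Big).$$
Both numbers are positive.

Let $T_N$ be $N\times N$ diagonal matrices whose entries are atoms of $H$ and whose eigenvalue distributions converge to $H$. Let $n=N^2$ and $s=\lceil tN\rceil$. For independent standard normal vectors $g_1,\dots,g_n\in\mathbb R^N$, put
$$\xi_i=N^{-1/2}T_N^{1/2}g_i,\qquad A=(\langle\xi_i,\xi_j\rangle)_{i,j\le n}.$$
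Standard Gaussian estimates [15] give $\|n^{-1}\sum_ig_ig_i^T-I\|\to0$ in probability, as well as exponential concentration of each $\|\xi_i\|^2$. Hence, with probability tending to one, $A$ has rank $N$ and
$$\lambda_j(A)=(1+o(1))\frac nN\lambda_j(T_N),\qquad A_{ii}=\int\lambda\,dH+o(1), \tag{3.4}$$
uniformly in $j\le N$ and $i\le n$.

We also use the Marchenko–Pastur theorem [9,12] in the following form. For a prescribed set $Z$ of $s$ indices, the eigenvalue distribution of $A_Z$ converges weakly in probability to a deterministic probability measure $\omega$ on $[0,\infty)$. The function $\psi(z)=t\int(z-x)^{-1}d\omega(x)$ satisfies
$$z=\frac t{\psi(z)}+\int\frac{\lambda\,dH(\lambda)}{1-\lambda\psi(z)},\qquad\operatorname{Im}z>0. \tag{3.5}$$

**Lemma 3.7.** *Fix $\zeta>0$. There is a constant $C_0$, independent of $N$, such that the following holds with probability tending to one. For every set $Z$ of $s$ indices, there are positive semidefinite matrices $P^-$ and $P^+$ of norm at most $C_0$ such that:*

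1. *The range of $P^-$ is spanned by eigenvectors of $A_Z$ with eigenvalues at most $\ell_H+\zeta$.*
2. *The range of $P^+$ is spanned by eigenvectors of $A_Z$ with eigenvalues at least $u_H-\zeta$.*
3. $\sum_{i\in Z}|P_{ii}^\pm-1|\le\zeta s$.

**Proof.** We first locate the support of $\omega$. For real $z$ below the support, $\psi(z)<0$, and (3.5) holds by continuity. Substituting $\beta=-1/\psi(z)$ gives $z\le\ell_H$. Hence $\min\operatorname{supp}\omega\le\ell_H$.

For real $z$ above the support, $\psi$ is positive and continuous, and it tends to $0$ at infinity. It never equals $1$ there, because the atom of $H$ at $1$ would make the right-hand side of (3.5) unbounded near such a point. Thus $\alpha=1/\psi(z)>1$, and (3.5) gives $z\ge u_H$. Hence $\sup\operatorname{supp}\omega\ge u_H$.

We can therefore choose smooth, compactly supported functions $f_\pm\ge0$ with $\int f_\pm\,d\omega=1$, where $f_-$ is supported below $\ell_H+\zeta$ and $f_+$ is supported above $u_H-\zeta$. Let $P^\pm=f_\pm(A_Z)$. Only the third property requires a proof.

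Fix $Z$ and $f=f_\pm$. By exchangeability, the diagonal entries of $f(A_Z)$ have a common expectation, which tends to $1$. Let $\Xi$ have the columns $\xi_i$, $i\in Z$, and put
$$Y=\begin{pmatrix}0&\Xi^T\\\Xi&0\end{pmatrix},\qquad\tilde f(x)=f(x^2).$$
Then $f(A_Z)$ is the upper left block of $\tilde f(Y)$. If $L$ is the Lipschitz constant of $\tilde f$, then expansion in the eigenbases of two symmetric matrices gives
$$\|\tilde f(Y)-\tilde f(Y')\|_F\le L\|Y-Y'\|_F.$$
Consequently, for fixed signs $\sigma_i=\pm1$, the sum $\sum_i\sigma_if(A_Z)_{ii}$ is a Lipschitz function of $(g_i)_{i\in Z}$ with constant $L\sqrt{2s/N}\le\sqrt2L$. By Gaussian concentration, it exceeds its mean by $\zeta s/2$ with probability at most $\exp(-\zeta^2s^2/(16L^2))$. There are at most $(2n)^s=e^{O(N\log N)}$ choices of $Z$ and of the signs. A union bound proves the third property. □

Proposition 3.8 shows that the ratio $\ell/u$ in Theorem 3.6, after optimization in $\alpha$ and $\beta$, is asymptotically the best possible for each of these spectra.

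**Proposition 3.8.** *Let $K^X$ be the matrix obtained by scaling $A$ symmetrically to unit diagonal. If $\eta u_H>\ell_H$, then $S_\eta(X)<tN$ with probability tending to one.*

**Proof.** Assume (3.4) and the conclusion of Lemma 3.7, with a small $\zeta$. If $S_\eta(X)\ge s$, then there are a set $Z$ of size $s$ and a positive diagonal matrix $\Delta$ with
$$\eta\Delta\preceq A_Z\preceq\Delta.$$
By (3.4), $\Delta_{ii}\le2/\eta$. Let $d=s^{-1}\operatorname{tr}\Delta$. Then $|\operatorname{tr}(\Delta P^\pm)-ds|\le2\zeta s/\eta$. Taking the trace of the first inequality against $P^-$, and of the second against $P^+$, gives
$$\eta d-2\zeta\le(\ell_H+\zeta)(1+\zeta),\qquad(u_H-\zeta)(1-\zeta)\le d+2\zeta/\eta.$$
For sufficiently small $\zeta$, these contradict $\eta u_H>\ell_H$. □

**Proof of optimality in Theorem 3.1.** For $c>1$, take an identity matrix. Otherwise, write $\theta=\theta(\delta,\eta)$ and choose $t\in(\theta,c)$. For $\lambda\in\{\delta,1\}$, the function
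$$\Psi_\lambda(\alpha,\beta)=\phi_{\alpha,\beta}(\lambda)-\theta(\beta+\eta\alpha)$$
is concave on $(1,\infty)\times(0,\infty)$. The points of $\mathbb R^2$ that lie coordinatewise below some value of $(\Psi_1,\Psi_\delta)$ therefore form a convex set. By Definition 3.1, this set misses the open positive quadrant. A separating line gives $p\in[0,1]$ with $p\Psi_1+(1-p)\Psi_\delta\le0$ everywhere. Since $\alpha>1$, it follows that
$$p\,\phi_{\alpha,\beta}(1)+(1-p)\,\phi_{\alpha,\beta}(\delta)-t(\beta+\eta\alpha)\le-(t-\theta)\eta \tag{3.6}$$
for all $\alpha,\beta$.

We have $\phi_{\alpha,\beta}(1)\le1$ and $\phi_{\alpha,\beta}'\le1$, uniformly in $\alpha,\beta$. Thus the supremum of the left-hand side of (3.6) stays negative if we replace $p$ by $p'=p+\zeta(1-p)>0$ and $\delta$ by $\delta'=\delta+\zeta<1$, for a small $\zeta>0$.

Let $H$ have mass $p'$ at $1$ and mass $1-p'$ at $\delta'$. The supremum in question equals $\ell_H-\eta u_H$, so Proposition 3.8 gives $S_\eta(X)<tN$. Since $\delta'>\delta$, Eq. (3.4) gives $\rho_\delta(K^X)=N$ for large $N$. □

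**Proof of optimality in Theorem 3.3.** Choose $\frac14<t<\min\{c,1\}$ and $T_N=I$. Then $\ell_H=(1-\sqrt t)^2<t$, so we can fix $\zeta\in(0,\frac12)$ with
$$(1-2\zeta)^3\,t>(1+2\zeta)(\ell_H+\zeta). \tag{3.7}$$
For a large $N$, fix vectors $\xi_i$ that satisfy Lemma 3.7 and $\lambda_N(A)\ge(1-\zeta)n/N$. Let $X$ consist of the points $\sqrt{h\varepsilon/2}\,\xi_i$, and let $\delta=(1-2\zeta)h/N$. We let $h\to0$ with all the other data fixed, so the diameter of $X$ tends to zero.

The entries of $G=G_\varepsilon^X$ are $1-\frac h2\|\xi_i-\xi_j\|^2+O(h^2)$. Hence
$$x^TGx=h\,x^TAx+O(h^2)\|x\|^2\qquad\text{for }x\perp\mathbf 1. \tag{3.8}$$
The range of $A$ meets $\mathbf 1^\perp$ in dimension at least $N-1$, and $\lambda_1(G)\le n$. Therefore $\rho_\delta(G)\ge N-1$ for small $h$.

Suppose that $(Z,w)$ is $\delta$-independent, with $|Z|=s$ and $\sum_iw_i=1$. The largest eigenvalue of its kernel matrix is at least $\min G_{ij}=1-O(h)$. Thus
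$$G_Z\succeq\delta(1-O(h))\operatorname{diag}(1/w_i). \tag{3.9}$$
Let
$$P=P^--\frac{P^-\mathbf 1\mathbf 1^TP^-}{\mathbf 1^TP^-\mathbf 1},$$
or $P=P^-$ if the denominator vanishes. This matrix is positive semidefinite, and its range lies in both $\mathbf 1^\perp$ and the range of $P^-$. The subtracted term has trace at most $C_0$, so $\sum_i|P_{ii}-1|\le2\zeta s$ for large $N$. By (3.8),
$$\operatorname{tr}(G_ZP)\le h(\ell_H+\zeta)(1+2\zeta)s+O(h^2).$$
On the other hand, the Cauchy–Schwarz inequality and $\sqrt x\ge1-|x-1|$ give
$$\sum_i\frac{P_{ii}}{w_i}\ge\Big(\sum_i\sqrt{P_{ii}}\Big)^2\ge(1-2\zeta)^2s^2.$$
Hence (3.9) implies $\operatorname{tr}(G_ZP)\ge h(1-2\zeta)^3ts-O(h^2)$. The error terms are uniform in $Z$ and $w$, so this contradicts (3.7) for small $h$. Consequently, $S_\delta(X)<tN<c(N-1)\le c\,\rho_\delta(G)$ for large $N$. □

### 3.3. Removing the weights

Lemma 3.9 converts a weighted independent dataset into an unweighted one.

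**Lemma 3.9.** *Let $(Z,w)$ be $\eta$-independent, with $|Z|=s$. Let $\Gamma>1$ and let $J\ge1$ be an integer with $\Gamma^J\ge\min\{s,1/\eta\}$. Then $U_{\eta/(2\Gamma)}(Z)\ge s/J$.*

**Proof.** Scale the weights so that the spectrum of $K^{Z,w}$ lies in $[\eta,1]$. The weights are its diagonal entries, so they also lie in $[\eta,1]$. Replace $w_x$ by $w_x'=\max\{w_x,1/s\}$. This adds to (2.1) a positive semidefinite matrix of trace at most $1$. Hence the spectrum of $K^{Z,w'}$ lies in $[\eta,2]$.

The new weights lie in $[\Gamma^{-J},1]$. Thus a subset $Z'$ of at least $s/J$ points has all its weights in one interval $[a,\Gamma a]$. By interlacing,
$$\eta\operatorname{diag}(1/w_x')\preceq K^{Z'}\preceq2\operatorname{diag}(1/w_x').$$
The spectrum of $K^{Z'}$ therefore lies in $[\eta/(\Gamma a),2/a]$. □

**Proof of the lower bounds in Theorem 3.4.** For the first part, Theorem 3.1 and Proposition 3.2 give a $4\delta$-independent weighted subset of size $\lceil r/40\rceil$. Apply Lemma 3.9 with $\Gamma=2$ and $J=\lceil\log_2\nu\rceil$.

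For the second part, let $L=\ln\nu$. For large $\nu$, there is a $(\delta/L)$-independent weighted subset of size $s=\lceil(1-5/\sqrt L)r\rceil$. Since $\min\{s,L/\delta\}\le L\nu$, Lemma 3.9 applies with $\Gamma=(L\nu)^{1/J}$. The resulting precision $\delta/(2L\Gamma)$ is at least $\delta\nu^{-\gamma}$ for large $\nu$, because $\gamma>1/J$. □

### 3.4. Approximate subadditivity

**Proof of Theorem 3.5.** Eq. (3.1) follows from Theorem 3.1 and Eq. (2.2).

For (3.2), let $R_j=R_\eta(M\cap Q_j)$, which we may assume to be finite. Partition a weighted dataset in $M$ into parts $X_j\subseteq Q_j$, and discard the empty parts. The matrix (2.1) splits accordingly as $\Sigma=\sum_j\Sigma_j$. Scale it so that $\|\Sigma\|=1$.

Write $\Sigma_j=\Sigma_j'+\Sigma_j''$, where $\Sigma_j'$ is the spectral part with eigenvalues at least $\eta\|\Sigma_j\|$. Its rank $r_j$ is at most $R_j$. By Theorem 3.1,
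$$\operatorname{tr}\Sigma_j''=\eta\|\Sigma_j\|\big(\tau_\eta(\Sigma_j)-r_j\big)\le\eta\Big(\frac{R_j}{\theta(\eta)}-r_j\Big).$$
By Weyl's inequality, the number of eigenvalues of $\Sigma$ that are at least $\delta$ does not exceed
$$\sum_jr_j+\frac1\delta\sum_j\operatorname{tr}\Sigma_j''\le\sum_j\Big[\Big(1-\frac\eta\delta\Big)r_j+\frac\eta\delta\cdot\frac{R_j}{\theta(\eta)}\Big].$$
Since $\eta\le\delta$ and $r_j\le R_j$, this proves (3.2). □

The bound (3.1) extends to the continuous operators that are considered in [3].

**Corollary 3.10.** *Let $k$ be a continuous kernel on a compact set $\mathcal M\subset\mathbb R^m$, and let $\mu$ be a Borel probability measure on $\mathcal M$. Let $\mathcal K$ be the integral operator with kernel $k$ on $L^2(\mu)$. For every finite cover $\{Q_j\}$ of $\mathcal M$,*
$$\rho_\delta(\mathcal K)\le\frac1{\theta(\delta)}\sum_jR_\delta(\mathcal M\cap Q_j).$$

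**Proof.** Partition $\mathcal M$ into finitely many Borel cells of small diameter. Choose one point in each cell of positive measure, and use that measure as its weight. The matrix $K^{X,w}$ has the same nonzero eigenvalues as the operator with the corresponding piecewise constant kernel. These operators converge to $\mathcal K$ in norm as the diameters tend to zero, so each eigenvalue converges. Hence
$$\rho_\delta(\mathcal K)\le\liminf\tau_\delta(K^{X,w})\le S_\delta(\mathcal M)/\theta(\delta),$$
and (2.2) completes the proof. □

## 4. Examples and discussion

### 4.1. Failure of exact subadditivity

**Example 1.** *Two datasets on the line.* Let $b=\lfloor1/\delta\rfloor+1$, so that $b\ge2$ and $1/b<\delta<2/b$. Choose $q+2$ sites in $\mathbb R$. The dataset $X$ has $b$ points near the first site and one point near each of the last $q$ sites. The dataset $Y$, disjoint from $X$, has $b$ points near the second site and one point near each of the last $q$ sites.

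Let the sites move apart and the points approach their sites. The nonzero limiting eigenvalues are $b,1,\dots,1$ for each of $G_\varepsilon^X$ and $G_\varepsilon^Y$. For the union they are $b,b,2,\dots,2$. Sufficiently near the limit,
$$\rho_\delta(G_\varepsilon^X)=\rho_\delta(G_\varepsilon^Y)=1,\qquad\rho_\delta(G_\varepsilon^{X\cup Y})=q+2.$$
Thus no constant factor repairs Lemma 3.7 of [3] for individual datasets. Monotonicity also fails, since $X$ has a subset of numerical rank $q$.

**Example 2.** *The factor in (3.1) is at least $2-\delta$ for Gaussian kernels.* Let $\varepsilon=1$ and $q=\lceil1/\delta\rceil$. Choose $h,y>0$ with
$$\tanh(2h^2)=\delta,\qquad\tanh^2y>\delta(q-1).$$
Let $e_1,\dots,e_q$ be orthonormal vectors in $\mathbb R^{2q}$. For large $L$, there are orthogonal vectors $c_1,\dots,c_q$ of squared norm $L/2$ with
$$\langle e_i,c_j\rangle=\frac y{2h}\operatorname{sgn}(j-i).$$
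Indeed, these equations prescribe the components in the span of the $e_i$. If their Gram matrix is $V$, we choose the remaining components with Gram matrix $\frac L2I-V$.

Consider the $q$ pairs $Q_j=\{c_j\pm he_j\}$. The affinity within a pair is $g=e^{-4h^2}$, and $(1-g)/(1+g)=\delta$. For $i<j$ and signs $\sigma,\sigma'$, the affinity between $c_i+\sigma he_i$ and $c_j+\sigma'he_j$ is $ae^{y(\sigma-\sigma')}$, where $a=e^{-L-2h^2}$.

At $a=0$, the eigenvalues are $1+g$ and $1-g$, each with multiplicity $q$. The eigenspaces are spanned by the even and the odd vectors of the pairs. The compressions of the perturbation to these eigenspaces are
$$2a\cosh^2y\,(\mathbf 1\mathbf 1^T-I)\qquad\text{and}\qquad-2a\sinh^2y\,(\mathbf 1\mathbf 1^T-I).$$
First-order perturbation theory gives
$$\lambda_{2q-1}-\delta\lambda_1=2a\big(\sinh^2y-\delta(q-1)\cosh^2y\big)+O(a^2),$$
which is positive for large $L$.

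Fix such an $L$, and shorten every pair slightly. The union still has numerical rank at least $2q-1$. Each pair now has $R_\delta(Q_j)=1$, because its eigenvalue ratio is largest for equal weights, as the quotient $\det/\operatorname{tr}^2$ shows. The factor is therefore at least $2-1/q\ge2-\delta$.

**Example 3.** *The factor in (3.1) is at least $3$ for general kernels when $\delta<1/2$.* Let $\eta\le\delta<1/2$ and $0<a<2\eta/(1+\eta)$. On $\{1,\dots,q\}\times\{1,\dots,N\}$, define
$$k\big((j,i),(j',i')\big)=(1-a)\mathbf 1_{j=j'}+a\mathbf 1_{i=i'},$$
and let $Q_j$ be the $j$-th row.

Hopf's inequality [8] states that an integral operator whose kernel takes values in $[m_0,m_1]\subset(0,\infty)$ has $|\lambda_2|/\lambda_1\le(m_1-m_0)/(m_1+m_0)$. On a row, with any weights, this bound is $a/(2-a)<\eta$. Hence $R_\eta(Q_j)=1$.

The full matrix has largest eigenvalue $(1-a)N+aq$. Its other nonzero eigenvalues are $(1-a)N$, with multiplicity $q-1$, and $aq$, with multiplicity $N-1$. For
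$$N=\Big\lfloor q\,\frac{a(1-\delta)}{(1-a)\delta}\Big\rfloor$$
and large $q$, all $q+N-1$ of them are significant at precision $\delta$. Letting $q\to\infty$ and then $a\to2\eta/(1+\eta)$, we see that the factor in (3.2) cannot be smaller than
$$1+\frac{2\eta(1-\delta)}{\delta(1-\eta)}.$$
This equals $3$ for $\eta=\delta$. It also shows that the order $\eta/\delta$ of the excess in (3.2) is optimal over all kernels.

### 4.2. The necessity of weights

Example 4 completes the proof of Theorem 3.4. It consists of clusters of different sizes, whose sampling densities compensate for their sizes. An unweighted independent subset cannot reproduce this compensation.

**Example 4.** *Simplices at several scales.* Let $J,B,L\ge2$ be integers, and put $Q=LB^{J-1}$ and $\delta=1/Q$. At each level $j=1,\dots,J$, take $B^{J-j}$ regular simplices with $n_j=LB^{j-1}$ vertices each. Every level has $Q$ vertices in total, and there are at most $2Q/L$ simplices altogether.

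The Gaussian matrix of a simplex at level $j$ has one large eigenvalue $E_j$, and its other eigenvalues have a common value $e_j$. Choose the side length so that $e_j=2\delta E_j$. Since the trace is $n_j\le Q$,
$$n_j/3\le E_j=\frac{n_j}{1+2\delta(n_j-1)}\le n_j.$$
Choose positive integers $m_j$ so that the products $m_jE_j$ differ from each other by factors less than $2$. Replace every vertex at level $j$ by $m_j$ nearby points, and place the simplices far apart. Call the resulting dataset $X$.

We compute in the limit where the nearby points coincide and the affinities between different simplices vanish. There are $JQ$ nonzero eigenvalues, and each is strictly larger than $\delta$ times the largest one. Hence $r=\rho_\delta(G_\varepsilon^X)=JQ$ near the limit. There are finitely many subsets, and failure of independence is an open condition. It therefore suffices to bound the sizes of the independent subsets in the limit.

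Let $\Gamma\ge1$, and let $Z$ be an unweighted $(\delta/\Gamma)$-independent subset. It contains at most one copy of each vertex. If it meets every simplex at most once, then $|Z|\le2Q/L$. Otherwise, let $i$ be the lowest level at which it meets some simplex twice. Its kernel matrix then has the eigenvalue $e_i\le2\delta n_i$.

Any $s$ vertices of one simplex at level $j$ produce an eigenvalue of at least $sE_j/n_j\ge s/3$. Thus $Z$ has at most $6\Gamma n_i$ points in each simplex. The levels below $i$ contribute at most $2Q/L$ points, level $i$ contributes at most $Q$, and a level $j>i$ contributes at most $6\Gamma QB^{i-j}$. Consequently,
$$U_{\delta/\Gamma}(X)\le\frac rJ\Big(1+\frac2L+\frac{6\Gamma}{B-1}\Big). \tag{4.1}$$

Here $\nu=Q$. For $B=L=2$ and $\Gamma=1$, we have $J=\log_2\nu$, and (4.1) gives $U_\delta(X)\le8r/\log_2\nu$.

For the second part of Theorem 3.4, fix $J$ and let $B\to\infty$, with $L=\lceil\ln B\rceil$ and $\Gamma=\nu^\gamma$. Since $\gamma(J-1)<1$, we have $\Gamma/B\to0$. Eq. (4.1) then gives the bound $(1/J+o(1))r$. □

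### 4.3. Discussion

The constants $5/32$ and $1/4$ come from different spectra. The proof of Proposition 3.2 points to the extremal one as $\delta\to0$: a tenth of the eigenvalues equal the largest, and the rest lie at the threshold. A Gaussian kernel on a dataset of bounded diameter has only boundedly many eigenvalues comparable to the largest, which accounts for its better constant.

Two constants remain undetermined. For Gaussian kernels on datasets of unrestricted diameter and dimension, our results guarantee the fraction $5/32-O(\delta)$ and exclude any fixed fraction above $1/4$. The optimal factor in the cover-based bound, for small $\delta$, lies between $3$ and $32/5+O(\delta)$ for general kernels, and between $2-\delta$ and $32/5+O(\delta)$ for Gaussian kernels.

Apart from Example 1, our Gaussian examples use dimensions that grow with the parameters. Better bounds may hold in a fixed ambient dimension.

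## 5. Conclusion

We determined how well the numerical rank of a kernel matrix can be represented by a numerically independent subset of the data. With weights, the optimal fraction over all kernels is $\theta(\delta)$, which tends to $5/32$. For Gaussian kernels on datasets of bounded diameter and unrestricted dimension, the optimal asymptotic fraction is $1/4$. Without weights, a factor of order $\log\min\{r,1/\delta\}$ is lost in the worst case for small $\delta$.

These results give a valid form of the cover-based principle of [3]. The worst-case numerical ranks of the pieces of any finite cover control the numerical rank of the whole set, at the same precision, up to a factor that depends only on $\delta$. This factor stays bounded as $\delta\to0$, and it cannot be replaced by $1$, even for Gaussian kernels.
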